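# First-order screening is faithful for convex excursion sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based sensitivity analysis declares an input negligible when it is independent of the excursion set. Such an input may still act through interactions, so the test does not by itself justify freezing it. We show that freezing is justified when the constraint is convex in the uncertain inputs and these inputs are Gaussian or, more generally, log-concave with bounded condition number. The expected volume by which an input moves the set is then at most a constant times the sixth root of its first-order Hilbert–Schmidt Independence Criterion (HSIC). The exponent is optimal and the constant does not depend on the number of inputs. Screening $p$ inputs therefore needs only $O(\log p)$ input samples at any fixed accuracy.

The proof rests on a dimension-free stability theorem for the Brunn–Minkowski inequality. For such a measure $\mu$, with condition number $\kappa$, two convex sets of equal positive measure satisfy
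$$\mu(A\Delta B)\le 34\,\kappa^{1/3}\Big(\mu\big(\tfrac{A+B}{2}\big)-\mu(A)\Big)^{1/3}.$$
This also proves, with the optimal rate, a conjecture of De, Nadimpalli and Servedio on the low-influence directions of a convex set.

## 1 Introduction

A central use of sensitivity analysis (SA) is to decide which uncertain inputs can be removed from a model. In optimization under uncertainty, the object to preserve is the excursion set $\Gamma=\{x: g(x,\mathbf U)\le 0\}$ of feasible designs. Fellmann et al. (2023) brought these sets within the scope of kernel-based SA (Gretton et al., 2005; Da Veiga, 2015, 2021), and Chamanian et al. (2026) have pursued the approach for spatial sets. Each input is tested for independence from $\Gamma$, with the aim of freezing those that pass. We ask when this is legitimate, and at what error.

Two kinds of quantities are involved:

- *First-order* indices depend only on the joint law of one input and the output. All of them can be estimated from a single sample.
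- *Total* effects measure the change in the output when one input is redrawn. They govern the freezing error (Sobol' et al., 2007), but their usual estimators need separate runs for each input.

Screening with first-order indices is called *faithful* when a small first-order index forces a small total effect. This fails for general models. Sure screening theorems therefore usually assume that every relevant input has a large marginal signal (Fan and Lv, 2008; Li et al., 2012).

Convexity in the uncertain inputs is a standard hypothesis in chance-constrained optimization, and two earlier works relate convexity to faithfulness. Xu et al. (2016) consider a smooth convex regression function on a cube. Under a condition on the input density, they show that a variable with zero additive component is irrelevant. Their theorem does not extend to indicators of convex sets (Section 4.3). De et al. (2026) show that a symmetric convex set in Gaussian space is a cylinder in any direction where its second Hermite coefficient vanishes. A dimension-free robust version is their Conjecture 2. Their appendix contains a related Wasserstein estimate due to Eldan and Mikulincer.

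The underlying difficulty is geometric. If the sections of a convex set have almost the same measure, the Brunn–Minkowski inequality between them is almost an equality, and we need the sections to almost coincide. The stability theorems of Figalli et al. (2009, 2025) control the symmetric difference, but their constants grow with the dimension. Wasserstein bounds (see Eldan and Klartag, 2014) do not suffice either. Indeed, a convex set in $\mathbb R^q$ can have Gaussian perimeter of order $q^{1/4}$ (Nazarov, 2003), so much of its mass may lie very close to its boundary.

We overcome this with two ingredients. The first is a convex function, vanishing on a given polyhedron, whose law is controlled at zero and at infinity by universal constants. The second is its consequence: a small *adapted* perturbation of a Brownian path rarely carries the endpoint across the boundary of a convex set, whatever the perimeter of the set.

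Section 2 recalls the indices. Section 3 presents the two ingredients, the stability theorem and its consequences for screening. Section 4 uses analytical test cases to show that the exponents are optimal and that the hypotheses cannot be dropped. The proofs of the results of Section 3 are in the appendix.

## 2 Kernel-based SA for excursion sets

### 2.1 HSIC-ANOVA indices

Let $\mathcal X\subset\mathbb R^d$ be compact, with Lebesgue measure $\lambda$ normalized so that $\lambda(\mathcal X)=1$. Let $\mathbf U=(U_1,\dots,U_p)$, $p\ge2$, have independent components with densities. For a Borel function $g$, put
$$\Gamma(u)=\{x\in\mathcal X: g(x,u)\le0\},\qquad \Gamma=\Gamma(\mathbf U).$$
The output kernel of Fellmann et al. (2023) is
$$k_{set}(A,B)=e^{-L\lambda(A\Delta B)},\qquad L=\frac1{2\sigma^2}.$$

Let $Z_i$, uniform on $[0,1]$, be the image of $U_i$ by its distribution function. The input kernel is $1+k$, where $k$ is a continuous positive semidefinite kernel on $[0,1]$. We assume that $1+k$ is characteristic and that
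$$\int_0^1k(z,\cdot)\,dz=0,\qquad \int_0^1k(z,z)\,dz\le1.$$
The five input kernels used by Fellmann et al. satisfy these conditions. We write $\phi(z)=k(z,\cdot)$ for the feature map, so that $\mathbb E\phi(Z_i)=0$.

With primes denoting an independent copy, the criterion for a group $I$ of inputs is
$$\operatorname{HSIC}(\mathbf U_I,\Gamma)=\mathbb E\Big[\Big(\prod_{j\in I}\big(1+k(Z_j,Z_j')\big)-1\Big)k_{set}(\Gamma,\Gamma')\Big].$$
The first-order and total-order HSIC-ANOVA indices are obtained by dividing
$$H_i=\operatorname{HSIC}(U_i,\Gamma),\qquad H_{T_i}=\operatorname{HSIC}(\mathbf U,\Gamma)-\operatorname{HSIC}(\mathbf U_{-i},\Gamma)$$
by $\operatorname{HSIC}(\mathbf U,\Gamma)$.

### 2.2 Freezing an input

**Definition 2.1.** The *total effect* of $U_i$ is
$$D_i=\mathbb E\,\lambda\big(\Gamma(\mathbf U)\,\Delta\,\Gamma(U_i',\mathbf U_{-i})\big).$$

Redraw the inputs of a group $I$ one at a time and use the triangle inequality. This shows that some fixed value $u_I$ satisfies
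$$\mathbb E\,\lambda\big(\Gamma(\mathbf U)\,\Delta\,\Gamma(u_I,\mathbf U_{-I})\big)\le\sum_{i\in I}D_i.\tag{1}$$
Our goal is thus to bound $D_i$ in terms of $H_i$. Fellmann et al. (2023, Section 2.2) invoke the equivalence $H_i=0\Leftrightarrow H_{T_i}=0$. Even this qualitative statement needs a hypothesis on the model (Section 4.3).

## 3 Faithful screening for convex constraints

Throughout, $\gamma$ is the standard Gaussian measure and convex sets are taken to be Borel.

**Definition 3.1.** A probability measure on $\mathbb R^q$ is *$\kappa$-regular* if, after an invertible linear change of variables, it has a density $e^{-\Phi}$ with $\Phi\in C^2$ and
$$\mathrm{Id}\preceq\nabla^2\Phi\preceq\kappa\,\mathrm{Id}.\tag{2}$$

Every nondegenerate Gaussian measure is $1$-regular, and products of $\kappa$-regular measures are $\kappa$-regular.

### 3.1 Convex sets under adapted shifts

The distance to a polyhedron gives the same slope to every facet, although different facets may act at very different scales. We give each facet its own slope.

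**Proposition 3.1.** *Let $\mu$ be a probability measure on $\mathbb R^q$ with a positive log-concave density, and let $P$ be a finite intersection of closed half-spaces. There is a convex function $V\ge0$, zero on $P$ and positive almost everywhere outside $P$, such that*
$$\mu(0<V\le r)\le r\quad(r>0),\qquad \int V^j\,d\mu\le j!\quad(j=1,2,\dots).$$

The proof attaches a convex cell to each facet, an idea that goes back to the perimeter bound of Nazarov (2003). The new point is to choose the slopes so that $V$ has mean one on every cell.

Now let $\mu$ satisfy (2) and put $\rho=d\mu/d\gamma$. Let $\mathbb W$ be the Wiener measure on $C([0,1];\mathbb R^q)$, with canonical process $\omega$. Set
$$Y=\omega_1,\qquad \mathbb Q=\rho(Y)\,\mathbb W,$$
so that $Y$ has law $\mu$ under $\mathbb Q$.

**Proposition 3.2.** *Let $w$ be progressively measurable with $\int_0^1|w_s|^2ds\le\theta$ for a constant $\theta>0$, and let $W=\int_0^1w_s\,ds$. For every convex set $K$,*
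$$\max\big\{\mathbb Q(Y\in K,\ Y+W\notin K),\ \mathbb Q(Y\notin K,\ Y+W\in K)\big\}\le9\sqrt{\kappa\theta}.$$

### 3.2 Dimension-free stability

For convex sets $A,B$ of positive measure, the deficit
$$\operatorname{def}(A,B)=\log\frac{\mu\big(\frac{A+B}2\big)}{\sqrt{\mu(A)\mu(B)}}$$
is nonnegative whenever $\mu$ is log-concave (Prékopa, 1973).

**Theorem 3.1.** *Let $\mu$ be $\kappa$-regular on $\mathbb R^q$ and let $A,B$ be convex sets of positive measure. Then*
$$\mu(A\setminus B)\le17\,\big(\kappa\,\mu(A)\operatorname{def}(A,B)\big)^{1/3}.$$

The inequality in the abstract follows from $\log t\le t-1$. The proof uses the stochastic coupling of Föllmer (1985), in the form given by Lehec (2013) and applied to stability questions by Eldan and Mikulincer (2020). This coupling turns the deficit into the energy of an adapted shift, to which Proposition 3.2 applies.

### 3.3 First-order effects control total effects

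We first treat a single design point $x$.

**Theorem 3.2.** *Let $T,T',Y$ be independent, where $T$ and $T'$ have the same log-concave density on $\mathbb R$ and $Y$ has a $\kappa$-regular law on $\mathbb R^q$. For a convex set $K\subset\mathbb R^{1+q}$, let $F(t)=\mathbb P((t,Y)\in K)$ and*
$$\delta=\mathbb E|F(T)-\mathbb EF(T)|,\qquad D=\mathbb P\big(\mathbf 1_K(T,Y)\ne\mathbf 1_K(T',Y)\big).$$
*Then $D\le45\,(\kappa\delta)^{1/3}$.*

For the unnormalized Sobol' indices of $\mathbf 1_K$, this gives
$$\mathbb E\operatorname{Var}(\mathbf 1_K\mid Y)\le23\,\kappa^{1/3}\big(\operatorname{Var}\mathbb E[\mathbf 1_K\mid T]\big)^{1/6}.$$

Theorem 3.2 also settles Conjecture 2 of De et al. (2026). They define the influence of a unit vector $v$ by
$$\operatorname{Inf}_v[K]=\frac1{\sqrt2}\int_K\big(1-\langle v,u\rangle^2\big)\,d\gamma(u).$$

**Corollary 3.1.** *Let $K\subset\mathbb R^p$, $p\ge 2$, be convex with $K=-K$. There is a symmetric convex set $K'$, invariant under translations along $v$, such that*
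$$\gamma(K\Delta K')\le128\,\operatorname{Inf}_v[K]^{1/3}.$$

To pass to HSIC, we must replace $\delta$ by a kernel norm. On log-concave functions this costs only a constant, however smooth the kernel is.

**Lemma 3.1.** *There is $c_k>0$, depending only on $k$, with the following property. Let $T$ have a log-concave density, and let $Z$ be its image by its distribution function. For every log-concave $F:\mathbb R\to[0,1]$,*
$$\big\|\mathbb E[F(T)\phi(Z)]\big\|\ge c_k\,\mathbb E|F(T)-\mathbb EF(T)|.$$

We can now state the main result on excursion sets.

**Theorem 3.3 (Faithfulness).** *Assume that:*

*i. each input has a $\kappa$-regular law;*

*ii. for every $x\in\mathcal X$, the set $K_x=\{u: g(x,u)\le0\}$ is convex.*

*Then, for every $i$,*
$$H_i\le H_{T_i}\le L\,D_i\qquad\text{and}\qquad D_i\le C_k\,\kappa^{1/3}\Big(\frac{e^{L/2}}{L}\,H_i\Big)^{1/6},$$
*where $C_k$ depends only on $k$. The same holds with any probability measure in place of $\lambda$.*

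Under these assumptions, the conditions $H_i=0$, $H_{T_i}=0$, $D_i=0$ and $U_i\perp\Gamma$ are therefore equivalent. Moreover, (1) bounds the freezing error by first-order indices alone.

The dependence of $g$ on $x$ is arbitrary, and $\Gamma$ itself need not be convex. Assumption ii covers any number of joint constraints that are linear or convex in $u$. All the indices are invariant under increasing changes of variable in each input, so it suffices that i and ii hold after such a change.

### 3.4 Screening from a single sample

We use the design of Fellmann et al. (2023). Draw independently $\mathbf U^{(1)},\dots,\mathbf U^{(n)}$ from the input law and $X^{(1)},\dots,X^{(m)}$ from $\lambda$. Observe whether each $X^{(l)}$ belongs to each $\Gamma^{(j)}=\Gamma(\mathbf U^{(j)})$. With $\lambda_m$ the empirical measure of the $X^{(l)}$ and $L$ fixed, define
$$\widehat H_i=\frac1{n^2}\sum_{j,j'=1}^nk\big(Z_i^{(j)},Z_i^{(j')}\big)\,e^{-L\lambda_m(\Gamma^{(j)}\Delta\Gamma^{(j')})}.$$

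**Proposition 3.3.** *Under the assumptions of Theorem 3.3, let $\alpha,\varepsilon\in(0,1)$, $\ell=\log(2p/\alpha)$ and $\bar k=\max_zk(z,z)$. Keep the input $U_i$ when*
$$\widehat H_i^{1/2}>t_n:=\sqrt{\bar k/n}\,\big(1+\sqrt{2\ell}\big).$$
*There is $C=C(k,L)$ such that the following holds with probability at least $1-\alpha$ whenever $m\ge8\ell/\varepsilon$ and $n\ge C\kappa^2\ell/\varepsilon^6$: every input with $D_i\ge\varepsilon$ is kept, and every input with $D_i=0$ is discarded.*

No sparsity assumption or lower bound on the marginal signal is needed.

## 4 Analytical test cases

### 4.1 A tilted slab

Let $\mathbf U$ be standard Gaussian in $\mathbb R^2$ and let $g(x,u)=|u_2-ru_1|-r$, with $r$ small. The section of $K_x$ at $u_1=t$ is $[r(t-1),r(t+1)]$. Its Gaussian measure $F(t)$ satisfies
$$\big|F(t)-2r/\sqrt{2\pi}\big|\le r^3(1+|t|)^2.$$
Hence $\delta$ and $\operatorname{Inf}_{e_1}[K_x]$ are $O(r^3)$. Since $\Gamma$ is either $\mathcal X$ or $\emptyset$,
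$$H_1=2(1-e^{-L})\big\|\mathbb E[F(U_1)\phi(Z_1)]\big\|^2\le2\operatorname{Var}F(U_1)=O(r^6).$$

When $U_1\in[1,2]$ and $U_1'<-1$, the two sections are disjoint. Thus $D_1\ge cr$ for a universal $c>0$. Every set invariant along $e_1$ differs from $K_x$ by measure at least $D_1/2$. The exponents in Theorem 3.2, Corollary 3.1 and Theorem 3.3 are therefore optimal. The sections at $t=\pm1$ show the same for Theorem 3.1.

### 4.2 The condition number

Let $r=\kappa^{-1/2}$. Take an even potential on $\mathbb R$ satisfying (2), with $\Phi''=1$ on $[-r,r]$ and $\Phi''=\kappa$ outside $[-2r,2r]$. The sets $A=[-r,0]$ and $B=[0,r]$ have measure bounded below by a universal constant, while $\operatorname{def}(A,B)\le1/(2\kappa)$. The dependence on $\kappa$ in Theorem 3.1 is therefore optimal.

### 4.3 Two models for which screening fails

First drop convexity. Let $\mathbf U$ be standard Gaussian in $\mathbb R^2$ and $g(x,u)=u_1u_2$. Then $\Gamma$ is independent of $U_1$, so $H_1=0$. However, $D_1=1/2$ and
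$$H_{T_1}=\tfrac12(1-e^{-L})\big\|\mathbb E[\operatorname{sign}(U_1)\phi(Z_1)]\big\|^4>0.$$

Next keep convexity, but let $\mathbf U$ be uniform on $[-1,1]^2$. Take $\mathcal X=[0,1]$ and $g(x,u)=|2u_2-u_1|-x$. Given $U_1$, the variable $2U_2-U_1$ has density $1/4$ throughout $[-1,1]$. So $\Gamma$ is again independent of $U_1$, although $D_1>0$. Log-concavity of the inputs alone is thus insufficient.

## 5 Conclusion

For convex constraints with regular inputs, an input that is nearly independent of the excursion set can be frozen. The error has optimal order $H_i^{1/6}$, uniformly in the number of inputs. For uniform inputs this can fail completely, and first-order tests should then be complemented by total indices.

We have not optimized the numerical constants, and $c_k$ comes from a compactness argument. Two geometric questions are left open. The first is whether the exponent $1/3$ in Theorem 3.1 improves to $1/2$ when the measures of the sets are bounded below. The second is whether the theorem extends to nonconvex sets.

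## Appendix: Proofs

We repeatedly use Prékopa's theorem that marginals of log-concave functions are log-concave.

### A.1 Proof of Proposition 3.1

Write $P=\{\ell_1\le0,\dots,\ell_N\le0\}$, where the nonconstant affine functions $\ell_a$ define distinct half-spaces. For $c\in[0,\infty)^N$, let
$$V_c=\max(0,c_1\ell_1,\dots,c_N\ell_N),\qquad \Theta(c)=\int_{P^c}(V_c-\log V_c)\,d\mu.$$

*Choice of the slopes.* Since $v-\log v\ge v/2$, Fatou's lemma shows that $\Theta$ is lower semicontinuous. It is coercive, because $\Theta(c)\ge\frac12c_a\int(\ell_a)_+d\mu$ for each $a$. It is finite at $(1,\dots,1)$: each $\ell_a$ has a bounded density with exponential tails, so $|\ell_a|$ and $\log|\ell_a|$ are integrable.

Let $c$ be a minimizer and $V=V_c$. As $\Theta(c)<\infty$, we have $V>0$ almost everywhere on $P^c$. The cells
$$C_a=\{c_a\ell_a>0\}\cap\bigcap_{b\ne a}\{c_a\ell_a>c_b\ell_b\}$$
are convex and disjoint. They cover $P^c$ up to a null set, because $c_a\ell_a-c_b\ell_b\not\equiv0$ when $c_a>0$ and $b\neq a$.

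Replacing $c_a$ by $e^sc_a$ changes $\log V$ by at most $|s|$. The derivative of $\log V$ at $s=0$ is $\mathbf 1_{C_a}$ almost everywhere on $P^c$. Minimality and dominated convergence give
$$\int_{C_a}(V-1)\,d\mu=0.$$

*The law of $V$ on a cell.* Suppose $\mu(C_a)>0$, and let $\xi$ have the law of $V$ under $\mu(\cdot\mid C_a)$. Since $V$ is affine and nonconstant on $C_a$, the variable $\xi$ has a log-concave density on $(0,\infty)$. Its mean is one.

The remaining bounds are classical (Barlow and Proschan, 1975), and we recall the argument. The function $R(r)=-\log\mathbb P(\xi>r)$ is convex with $R(0)=0$, and $R(\xi)$ is standard exponential. Jensen's inequality gives $R(1)\le1$. Hence $\mathbb P(\xi\le r)\le R(r)\le r$ for $r\le1$.

Since $R(r)/r$ is nondecreasing, the function $e^{-R(r)}-e^{-r}$ is nonnegative before some point $r_0$ and nonpositive after it. Its integral is zero. Therefore
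$$\mathbb E\xi^j-j!=j\int_0^\infty(r^{j-1}-r_0^{j-1})\big(e^{-R(r)}-e^{-r}\big)\,dr\le0.$$
Summing over the cells, with weights $\mu(C_a)$, completes the proof. ∎

### A.2 Proof of Proposition 3.2

Put $\eta=\sqrt{\kappa\theta}$. We may assume $\eta\le1/9$. All expectations are under $\mathbb Q$.

*Change of measure.* For $t\in\mathbb R$, let
$$J_t=\exp\Big(-t\int_0^1w_s\cdot d\omega_s-\frac{t^2}2\int_0^1|w_s|^2ds\Big)\frac{\rho(Y+tW)}{\rho(Y)}.$$
Girsanov's theorem applies under $\mathbb W$ because the energy of $w$ is bounded. For every Borel function $f\ge0$, it gives
$$\mathbb E[J_t\,f(Y+tW)]=\int f\,d\mu.\tag{3}$$

We have $|W|^2\le\theta$ and $0\preceq-\nabla^2\log\rho\preceq(\kappa-1)\mathrm{Id}$. With $\zeta=-\int_0^1w_s\cdot d\omega_s+\nabla\log\rho(Y)\cdot W$, Taylor's formula yields
$$t\zeta-t^2\eta^2/2\le\log J_t\le t\zeta.\tag{4}$$
As $\mathbb EJ_t=1$, it follows that $\mathbb Ee^{t\zeta}\le e^{t^2\eta^2/2}$ for all $t$. Using (4) again,
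$$\mathbb EJ_t^{-1}\le e^{t^2\eta^2},\qquad \mathbb E(J_{\pm1}-1)^2\le e^{2\eta^2}-1\le(3\eta/2)^2,\tag{5}$$
and
$$J_1+J_{-1}-2\ge\log J_1+\log J_{-1}\ge-\eta^2.\tag{6}$$
By (3), the law of $Y+W$ is absolutely continuous, and every Borel set $S$ satisfies
$$|\mathbb Q(Y+W\in S)-\mu(S)|\le\tfrac12\mathbb E|J_1-1|\le3\eta/4.\tag{7}$$

*A second difference.* Suppose first that $K$ is a polyhedron, and take $V$ from Proposition 3.1. The function $t\mapsto V_t:=V(Y+tW)$ is convex and nonnegative. Hence
$$|V_{\pm1}-V_0|\le\eta M,\qquad M:=\max(V_{1/\eta},V_{-1/\eta}).$$
For $t=\pm1/\eta$, the Cauchy–Schwarz inequality, (3) and (5) give
$$\mathbb EV_t^2\le\big(\mathbb E[J_tV_t^4]\;\mathbb EJ_t^{-1}\big)^{1/2}\le\sqrt{24e}.$$
So $\mathbb EM^2\le2\sqrt{24e}\le(4.1)^2$.

Let $G=V_1+V_{-1}-2V_0\ge0$. By (3), $\mathbb E[J_1V_1+J_{-1}V_{-1}-2V_0]=0$, which rearranges to
$$\mathbb EG=-\sum_{t=\pm1}\mathbb E\big[(J_t-1)(V_t-V_0)\big]-\mathbb E\big[(J_1+J_{-1}-2)V_0\big].$$
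By (5), (6) and $\mathbb EV_0\le1$,
$$\mathbb EG\le2\cdot\tfrac32\cdot4.1\,\eta^2+\eta^2\le14\eta^2.$$

*Crossing the boundary.* On the event $\{Y\in K,\ Y+W\notin K\}$ we have $V_0=0$, and hence $0<V_1\le G$ almost surely. By Proposition 3.1, (7) and Markov's inequality, this event has probability at most
$$\mathbb Q(0<V_1\le4\eta)+\mathbb Q(G>4\eta)\le\big(4+\tfrac34+\tfrac72\big)\eta=\tfrac{33}4\eta.$$
By (7) with $S=K$, the opposite crossing has probability at most $\frac{33}4\eta+\frac34\eta=9\eta$.

Finally, the closure of a convex set $K\ne\mathbb R^q$ is a decreasing countable intersection of polyhedra. Its boundary is null for the laws of $Y$ and $Y+W$. The general case follows by bounded convergence. ∎

### A.3 Proof of Theorem 3.1

The statement is invariant under invertible linear maps, so we assume (2). Let $C=(A+B)/2$. For $N\ge1$ and $S\in\{A,B,C\}$, put
$$f_S=e^{-N\operatorname{dist}(\cdot,S)^2},\qquad z_S=\int f_S\,d\mu,\qquad h_S=f_S\,\rho/z_S.$$
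As $N\to\infty$, we have $z_S\to\mu(S)$, so $\epsilon_N:=\log(z_C/\sqrt{z_Az_B})\to\operatorname{def}(A,B)$. Since $\rho$ is log-concave and
$$\operatorname{dist}\big(\tfrac{y+y'}2,C\big)^2\le\tfrac12\operatorname{dist}(y,A)^2+\tfrac12\operatorname{dist}(y',B)^2,$$
we have
$$\log h_C\big(\tfrac{y+y'}2\big)\ge\tfrac12\log h_A(y)+\tfrac12\log h_B(y')-\epsilon_N.\tag{8}$$

*The drifts.* Define
$$u^S_s(y)=\log\int h_S\big(y+\sqrt{1-s}\,z\big)\,d\gamma(z),\qquad b^S_s=\nabla u^S_s.$$
With $\Lambda=2N+\kappa$, the function $\log h_S$ is concave and $\log h_S+\Lambda|y|^2/2$ is convex. Both properties pass to $u_s^S$: the first by Prékopa's theorem, the second because mixtures of log-convex functions are log-convex. Thus $b^S$ is $\Lambda$-Lipschitz in $y$. It is jointly continuous by dominated convergence.

We use two standard facts (Föllmer, 1985; Lehec, 2013).

- **(F1)** Under $h_S(\omega_1)\mathbb W$, the process $\omega_s-\int_0^sb^S_r(\omega_r)\,dr$ is a Brownian motion, and $\mathbb E\log h_S(\omega_1)=\frac12\mathbb E\int_0^1|b^S_s(\omega_s)|^2ds$.
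- **(F2)** If $\beta$ is a Brownian motion and $v$ is progressively measurable and square integrable, the law of $\beta_1+\int_0^1v_s\,ds$ has relative entropy at most $\frac12\mathbb E\int_0^1|v_s|^2ds$ with respect to $\gamma$.

*The coupling.* Work under
$$\mathbb P=h_A(Y)\,\mathbb W=\frac{f_A(Y)}{z_A}\,\mathbb Q.$$
Let $v_s=b^A_s(\omega_s)$ and $\beta_s=\omega_s-\int_0^sv_r\,dr$. Solve, path by path,
$$\omega_s'=\beta_s+\int_0^sv'_r\,dr,\qquad v'_s=b^B_s(\omega'_s).$$
The solution is adapted to $\omega$. By (F1) and uniqueness for Lipschitz equations, its law is $h_B(\omega_1)\mathbb W$. Put
$$Y'=\omega'_1=Y+\int_0^1(v'_s-v_s)\,ds,\qquad \mathcal E=\int_0^1|v'_s-v_s|^2ds.$$

All expectations below are finite, since the drifts are Lipschitz and $\log h_S$ has at most quadratic growth. Since $h_C$ is a probability density with respect to $\gamma$, Gibbs' inequality and (F2) give
$$\mathbb E\log h_C\big(\tfrac{Y+Y'}2\big)\le\frac12\mathbb E\int_0^1\Big|\frac{v_s+v'_s}2\Big|^2ds.$$
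By the parallelogram identity and (F1), the right-hand side equals
$$\tfrac12\mathbb E\log h_A(Y)+\tfrac12\mathbb E\log h_B(Y')-\tfrac18\mathbb E\,\mathcal E.$$
Comparing with (8), we obtain $\mathbb E_{\mathbb P}\,\mathcal E\le8\epsilon_N$.

*Stopping the shift.* Fix $\theta>0$ and let
$$w_s=(v'_s-v_s)\,\mathbf 1\Big\{\int_0^s|v'_r-v_r|^2dr<\theta\Big\}.$$
Then $\int_0^1|w_s|^2ds\le\theta$, and $Y+W=Y'$ on $\{\mathcal E<\theta\}$.

If $Y\in A\setminus B$, then $Y+W\in B$, or $\mathcal E\ge\theta$, or $Y'\notin B$. Moreover, $\mathbb Q=z_A\mathbb P$ on $\{Y\in A\}$. Applying Proposition 3.2 to $B$,
$$\begin{aligned}\mu(A\setminus B)&\le\mathbb Q(Y\notin B,\ Y+W\in B)+z_A\mathbb P(\mathcal E\ge\theta)+z_A\mathbb P(Y'\notin B)\\&\le9\sqrt{\kappa\theta}+\frac{8z_A\epsilon_N}\theta+z_A\Big(1-\frac{\mu(B)}{z_B}\Big).\end{aligned}$$

Let $N\to\infty$ and write $a=(\kappa\mu(A)\operatorname{def}(A,B))^{1/3}$. Then
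$$\mu(A\setminus B)\le9\sqrt{\kappa\theta}+\frac{8a^3}{\kappa\theta}.$$
Take $\kappa\theta=a^2$ if $a>0$, and let $\theta\to0$ otherwise. ∎

### A.4 Proof of Theorem 3.2

Let $\mu$ be the law of $Y$ and $K_t=\{y:(t,y)\in K\}$. The function $F(t)=\mu(K_t)$ is log-concave, and $(K_s+K_t)/2\subset K_{(s+t)/2}$. If $0<F(s)\le F(t)$, then
$$F(s)\operatorname{def}(K_s,K_t)\le F(s)\log\frac{F(\frac{s+t}2)}{F(s)}\le F\big(\tfrac{s+t}2\big)-F(s).$$
Also $\mu(K_s\Delta K_t)=2\mu(K_s\setminus K_t)+F(t)-F(s)$. Theorem 3.1 therefore gives
$$\mu(K_s\Delta K_t)\le34\kappa^{1/3}\Big(F\big(\tfrac{s+t}2\big)-\min\{F(s),F(t)\}\Big)^{1/3}+|F(s)-F(t)|.\tag{9}$$
This is trivially true when the minimum is zero, so it holds for all $s,t$.

Let $\bar F=\mathbb EF(T)$. We have $\mathbb E|F(T)-F(T')|\le2\delta$, and hence
$$\mathbb E\min\{F(T),F(T')\}\ge\bar F-\delta.$$
Let $\pi$ be the density of $T$. By log-concavity and the Cauchy–Schwarz inequality, the density of $(T+T')/2$ satisfies
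$$2\int\pi(t+s)\pi(t-s)\,ds\le2\pi(t)\int\sqrt{\pi(t+s)\pi(t-s)}\,ds\le2\pi(t).$$
Consequently,
$$\mathbb EF\big(\tfrac{T+T'}2\big)-\bar F\le2\,\mathbb E(F(T)-\bar F)_+=\delta.$$
Take expectations in (9) at $(s,t)=(T,T')$ and use Jensen's inequality:
$$D\le34(2\kappa\delta)^{1/3}+2\delta\le45(\kappa\delta)^{1/3}.$$
∎

### A.5 Proof of Corollary 3.1

Take $v=e_1$ and use the notation of A.4, with $\kappa=1$. Since $F$ is even and log-concave, its superlevel sets are symmetric intervals.

Let $\varphi$ be the standard Gaussian density and $a=\mathbb P(|T|\le r)$. From $a\le2r\varphi(0)$ and $1-a\le e^{-r^2/2}$, we get
$$\mathbb E\big|\mathbf 1_{|T|\le r}-a\big|=2a(1-a)\le4r\varphi(r)=2\,\mathbb E\big[\mathbf 1_{|T|\le r}(1-T^2)\big].$$
Integrating over the levels of $F$ gives $\delta\le2\sqrt2\,\operatorname{Inf}_v[K]$.

By Fubini's theorem, some $t$ satisfies $\gamma(K\Delta(\mathbb R\times K_t))\le D$. By symmetry, the same bound holds for $-K_t$. The set $K'=\mathbb R\times(K_t\cap-K_t)$ is symmetric and convex, and
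$$\gamma(K\Delta K')\le2D\le90\sqrt2\,\operatorname{Inf}_v[K]^{1/3}\le128\operatorname{Inf}_v[K]^{1/3}.$$
∎

### A.6 Proof of Lemma 3.1

Suppose the lemma fails along a sequence $(T_n,F_n)$. We may assume that $T_n$ has mean zero and variance one. Its density is then at most $1$, and $\mathbb P(|T_n|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

Let $Q_n$ be the quantile function of $T_n$, and put
$$f_n=\frac{F_n}{\mathbb EF_n(T_n)},\qquad \delta_n=\mathbb E|f_n(T_n)-1|\in(0,2],\qquad \nu_n(dz)=\frac{f_n(Q_n(z))-1}{\delta_n}\,dz.$$
The signed measures $\nu_n$ on $[0,1]$ have mass zero and total variation one. By assumption, $\|\int\phi\,d\nu_n\|\to0$.

Since $k$ is continuous, any weak limit point $\nu$ has mass zero and satisfies $\int k(z,\cdot)\,d\nu(z)=0$. Since $1+k$ is characteristic, $\nu=0$. By weak compactness, $\nu_n\to0$ weakly.

Test $\nu_n$ against three continuous probability densities, supported in $[0.1,0.2]$, $[0.4,0.6]$ and $[0.8,0.9]$. This provides numbers $0\le\epsilon_n=o(\delta_n)$ and points $t_1<t_2<t_3$, depending on $n$ and lying in the images of these intervals by $Q_n$, such that
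$$\log f_n(t_1)\ge-\epsilon_n,\qquad\log f_n(t_2)\le\epsilon_n,\qquad\log f_n(t_3)\ge-\epsilon_n.$$
The density bound gives $t_2-t_1\ge1/5$ and $t_3-t_2\ge1/5$. Chebyshev's inequality gives $|t_2|\le2$.

Now use the concavity of $\log f_n$, with the points $t_1,t_2$ when $t\ge t_2$ and with $t_2,t_3$ when $t\le t_2$. For all $t$,
$$\log f_n(t)\le\epsilon_n(1+10|t-t_2|)\le\epsilon_n(21+10|t|).$$
The uniform tail bound then yields
$$\delta_n=2\,\mathbb E(f_n(T_n)-1)_+\le2\,\mathbb E\big[e^{\epsilon_n(21+10|T_n|)}-1\big]=O(\epsilon_n)=o(\delta_n),$$
a contradiction. ∎

### A.7 Proof of Theorem 3.3

The proof uses only that $\lambda$ is a probability measure.

*The bound on $D_i$.* With $\chi_A=2\cdot\mathbf 1_A-1\in L^2(\lambda)$, we have
$$k_{set}(A,B)=e^{-L/2}\sum_{j\ge0}\frac{(L/2)^j}{j!}\langle\chi_A,\chi_B\rangle^j.$$
Each term is a positive semidefinite kernel, so it contributes nonnegatively to $H_i=\mathbb E[k(Z_i,Z_i')k_{set}(\Gamma,\Gamma')]$. Keep only $j=1$, and write $F_x(t)=\mathbb P((t,\mathbf U_{-i})\in K_x)$. Then
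$$H_i\ge2Le^{-L/2}\int\big\|\mathbb E[F_x(U_i)\phi(Z_i)]\big\|^2d\lambda(x).$$

Let $\delta(x)$ and $D(x)$ be the quantities of Theorem 3.2 for $K=K_x$, $T=U_i$ and $Y=\mathbf U_{-i}$. By Fubini's theorem, $D_i=\int D(x)\,d\lambda(x)$. Each $F_x$ is log-concave. Lemma 3.1, Theorem 3.2 and Jensen's inequality give
$$H_i\ge2Le^{-L/2}c_k^2\int\delta(x)^2d\lambda(x)\ge\frac{2Le^{-L/2}c_k^2}{45^6\kappa^2}\,D_i^6.\tag{10}$$
This is the claimed bound, with $C_k=45\,(2c_k^2)^{-1/6}$.

*The bounds on $H_{T_i}$.* Let $\mathcal K(z,z')=k(z_i,z_i')\prod_{j\ne i}(1+k(z_j,z_j'))$, so that
$$H_{T_i}=\mathbb E\big[\mathcal K(\mathbf Z,\mathbf Z')\,k_{set}(\Gamma,\Gamma')\big].$$
The kernel $\mathcal K(z,z')-k(z_i,z_i')$ is positive semidefinite, so $H_{T_i}\ge H_i$.

Let $\psi$ be the feature map of $k_{set}$ and $R=\psi(\Gamma)-\mathbb E[\psi(\Gamma)\mid\mathbf U_{-i}]$. Since $k$ integrates to zero in each variable,
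$$H_{T_i}=\mathbb E\big[\mathcal K(\mathbf Z,\mathbf Z')\langle R,R'\rangle\big].$$
The integral operator of $k$ on $L^2[0,1]$ is positive, has trace at most one and annihilates constants. The operators of $k$ and $1+k$ therefore have norm at most one, and so does their tensor product, the operator of $\mathcal K$. Hence
$$H_{T_i}\le\mathbb E\|R\|^2=\mathbb E\big[1-k_{set}\big(\Gamma(\mathbf U),\Gamma(U_i',\mathbf U_{-i})\big)\big]\le LD_i.$$
∎

### A.8 Proof of Proposition 3.3

Condition on the points $X^{(l)}$. Let $H_{i,m}$, $D_{i,m}$ and $\psi_m$ be defined as $H_i$, $D_i$ and $\psi$, with $\lambda_m$ in place of $\lambda$. The vectors $\xi_j=\phi(Z_i^{(j)})\otimes\psi_m(\Gamma^{(j)})$ are independent and identically distributed, with
$$\|\xi_j\|^2\le\bar k,\qquad\|\mathbb E\xi_1\|^2=H_{i,m},\qquad\widehat H_i=\Big\|\frac1n\sum_j\xi_j\Big\|^2.$$
The variable $\|\frac1n\sum_j\xi_j-\mathbb E\xi_1\|$ has mean at most $\sqrt{\bar k/n}$. It changes by at most $2\sqrt{\bar k}/n$ when one $\xi_j$ changes. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$,
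$$\big|\widehat H_i^{1/2}-H_{i,m}^{1/2}\big|\le t_n.\tag{11}$$

In the notation of A.7, $D_{i,m}=\frac1m\sum_lD(X^{(l)})$. This is an average of independent variables in $[0,1]$ with mean $D_i$.

If $D_i=0$, then $D_{i,m}=0$ almost surely, so $H_{i,m}=0$ by Theorem 3.3. On the event (11), the input is discarded.

If $D_i\ge\varepsilon$, Chernoff's bound gives $D_{i,m}\ge\varepsilon/2$ with probability at least $1-e^{-m\varepsilon/8}\ge1-e^{-\ell}$. Inequality (10) for $\lambda_m$ then gives $H_{i,m}^{1/2}\ge c(k,L)\,\varepsilon^3/\kappa$. This exceeds $2t_n$ when $C$ is large enough. On the event (11), the input is kept.

A union bound over the inputs bounds the failure probability by $2pe^{-\ell}=\alpha$. ∎
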